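\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}[defi]{Example}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{alg}{Algorithm}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\Nv}{\mathrm N}
\newcommand{\D}{\mathrm D}
\newcommand{\dd}{\mathrm d}
\newcommand{\mc}{\mathcal}
\newcommand{\rt}{\widetilde r}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Concentration robust Metropolis--Hastings algorithms in function space and a smoothness threshold for Gaussian proposals}
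\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Metropolis--Hastings algorithms for nonlinear Bayesian inverse problems in which the number of directions informed by the data grows without bound as the noise vanishes. The unknown is drawn from a periodic Mat\'ern prior of smoothness $\beta$ in $d$ space dimensions, and the noise is white. The forward map belongs to a class of smoothing order $t>d/2$ which contains the Schr\"odinger problem ($t=2$, $d\le3$) and the deconvolution of a log-normal field. For $\beta>d/2$ we show that the pushforward of a preconditioned Crank--Nicolson (pCN) proposal under a randomize-then-optimize map is concentration robust. With high probability its acceptance rate tends to one, and it satisfies a spectral gap inequality with a noise-independent constant for all $[0,1]$-valued functions whose posterior variance exceeds a fixed, arbitrary power of the noise level. For Gaussian proposals we find a threshold. If $\beta>t$, a suitably centred pCN proposal is robust on bounded functions of non-vanishing variance. If $\beta<t$, then with probability tending to one the spectral gap is polynomially small for every Gaussian proposal, however its mean and covariance depend on the state and on the data.
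\end{abstract}

\noindent{\bf Classification. Primary: 65C40; Secondary: 60J22, 62F15, 65N21.}

\section{Introduction}

Bayesian inference for a coefficient of a differential equation leads to a posterior distribution on a space of functions, and most of what one wants to know about this distribution is computed by sampling. The standard tool is the Metropolis--Hastings (MH) algorithm. Its efficiency is determined by the proposal kernel. The usual proposals are Gaussian, with a mean and a covariance that may be built from gradients and Hessians at the current state \cite{Martin,CLM,BGLFS,RS18}.

Two features of the posterior can slow these algorithms down. The first is dimension. The preconditioned Crank--Nicolson (pCN) proposal \cite{CRSW} and its generalizations are defined directly on function space and have dimension-independent spectral gaps under suitable conditions \cite{HSV,RS18}. These bounds concern a fixed noise level. The second feature is the concentration of the posterior when the noise is small \cite{BRTP,AGT}. Rudolf and Sprungk \cite{RS22} introduced notions of \emph{concentration robust} performance. They proved that two Hessian-based Gaussian proposals have a robust acceptance rate and jump distance if the posterior concentrates at a point or along a linear manifold in a space of fixed dimension; see \cite{EGRS} for finitely many modes. They note that one of their proposals remains well defined in infinite dimensions. They leave open the case of nonlinear concentration, for which they expect local Hessian information to be needed.

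With function-valued data the two features cannot be separated. Consider
\begin{equation}\label{eq:model}
 Y_n=F(X)+n^{-1/2}\xi,\qquad X\sim\pi_0,
\end{equation}
where $\pi_0$ is a Mat\'ern prior of smoothness $\beta$ on the $d$-dimensional torus, $\xi$ is white noise, and the nonlinear map $F$ gains $t$ derivatives. The data inform the frequencies up to
\begin{equation}\label{eq:N}
 N\coloneqq n^{1/(2\beta+2t+d)} .
\end{equation}
Hence the posterior $\pi_n$ concentrates in about $N^d\to\infty$ directions, and these directions depend on the state. We ask whether the performance of an MH algorithm on function space can be independent of $n$, and whether a Gaussian proposal can achieve this.

For problems of this type, Nickl and Wang \cite{NW} and Bohr and Nickl \cite{BN} proved that suitably initialized Langevin algorithms need a number of iterations that is polynomial in $n$ and in the discretization dimension. They use smooth, truncated and rescaled priors and a fixed true parameter. Error bounds for the Laplace approximation are available in fixed dimension \cite{SSW} and in high dimension \cite{HK,KS}; those of \cite{KS} are dimension-free in a generalized linear inverse problem. Among non-Gaussian proposals, the randomize-then-optimize (RTO) method \cite{BSHL} has a function space formulation and was observed to cope well with small noise \cite{BCMW}. We are not aware of an earlier performance bound for \eqref{eq:model} with nonlinear $F$ that is uniform in $n$, nor of an earlier obstruction in this setting that applies to all Gaussian proposals.

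\medskip
\textbf{Contributions~}
We work under two assumptions on $F$ with $t>d/2$. We verify them for the Schr\"odinger problem ($t=2$, $d\le3$) and for the deconvolution of a log-normal field. The prior is neither truncated nor rescaled, and probabilities refer to the joint law of $X$ and $Y_n$. Performance is measured by the acceptance rate and by the \emph{bulk gap} $\gap^\tau$, which is the spectral gap tested on $[0,1]$-valued functions of posterior variance at least $\tau$. There are two main results.
\begin{enumerate}
\item[\textbf{1.}] \textbf{Transport proposal result:} Let $\beta>d/2$. We construct from the data a bijection $T_n$ and a Gaussian measure $\nu_n$ such that the total variation distance between $\pi_n$ and $(T_n)_*\nu_n$ is, with high probability, polynomially small. For the pushforward under $T_n$ of the pCN proposal with any fixed step size $s\in(0,1]$, the acceptance rate tends to one and
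\[
 \gap^{\tau}\ \ge\ (1-o(1))\big(1-\sqrt{1-s^2}\big)\qquad\text{for }\tau=n^{-p}\text{ and every fixed }p>0 .
\]
\item[\textbf{2.}] \textbf{Gaussian proposal result:} If $\beta>t$, then $\pi_n$ is asymptotically Gaussian in total variation. The pCN proposal for the approximating Gaussian satisfies the same bound for every fixed $\tau>0$. If $0<\beta<t$, then with probability tending to one \emph{every} MH algorithm with a Gaussian proposal has $\gap^{1/100}\le n^{-c}$ for some $c>0$, and so its spectral gap is at most $n^{-c}$. The mean and covariance of the proposal may be arbitrary functions of the state, the data and $n$.
\end{enumerate}
The map $T_n$ is the RTO map of \cite{BSHL,BCMW}, linearized at a pilot estimator and truncated so that it is invertible. The use of transport maps within MH algorithms is also developed in \cite{PM}. Our contribution to the first result is the analysis: we show that the logarithm of the importance weight has a vanishing Lipschitz constant. The negative result combines an anti-concentration inequality for strongly convex functions with test functions adapted to the proposal mean.

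\medskip
\textbf{Implications and Limitations~}
For the problems considered here, and apart from the endpoint $\beta=t$, a Gaussian proposal with a robust bulk gap exists exactly when the smoothness of the prior exceeds the degree of ill-posedness. Below this threshold local Hessian information does not suffice. The obstruction covers both proposals of \cite{RS22} as well as generalized pCN, stochastic Newton, likelihood-informed and manifold Langevin proposals \cite{RS18,Martin,CLM,BGLFS}. The transport proposal only needs $\beta>d/2$, however large $t$ is. For the planar Schr\"odinger problem with a Mat\'ern-$3/2$ prior, for instance, it is robust and no Gaussian proposal is. It needs no warm start, because $(T_n)_*\nu_n$ can be sampled directly.

Our positive results concern the bulk gap. We do not prove a lower bound on the full $L^2$ spectral gap, which is sensitive to sets of arbitrarily small posterior mass. As in \cite{RS22} we count transitions and not arithmetic operations; a transport step involves a fixed point iteration and a Fredholm determinant. The Gaussian proposal for $\beta>t$ is centred at the mean of $(T_n)_*\nu_n$, and we claim nothing about centring at the posterior mode. The endpoint $\beta=t$, robust algorithms for $\beta\le d/2$, and statements for an individual true parameter remain open.

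\medskip
\textbf{Outline~}
Section~\ref{sec:prelim} describes the setting and the measures of efficiency. Section~\ref{sec:concepts} contains the robustness notions, the assumptions and the transport proposal. The first main result is proved in Section~\ref{sec:transport} and the second in Section~\ref{sec:gauss}. The appendix verifies the assumptions and states the facts on Gaussian measures that we use.

\section{Preliminaries}\label{sec:prelim}

Let $\bbT=\bbR^d/\mathbb Z^d$, and let the state space be $E=C(\bbT)$ with norm $\|\cdot\|_\infty$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2=L^2(\bbT)$. Put $\Lambda=(1-\Delta)^{1/2}$, and let $H^u$, $u\in\bbR$, be the Sobolev space with norm $\|v\|_u=\|\Lambda^uv\|$. The pairing of $H^u$ with $H^{-u}$ is also denoted by $\ip\cdot\cdot$. Let $(e_k)_{k\ge1}$ be the real Fourier basis, ordered so that $\Lambda e_k=\lambda_ke_k$ with nondecreasing $\lambda_k\asymp k^{1/d}$. Note that $\|e_k\|_\infty\le\sqrt2$. By $\Pi_N$ we denote the projection onto the frequencies $j\in\mathbb Z^d$ with $|j|_\infty\le N$, and $\Pi_N^\perp=I-\Pi_N$.

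Fix $\beta>0$ and $t>d/2$, and let $N$ be as in \eqref{eq:N}. The prior is
\[
 \pi_0=\Nv(0,\Lambda^{-2\kappa}),\qquad \kappa\coloneqq\beta+d/2,\qquad\text{so that}\qquad \sqrt n=N^{\kappa+t}.
\]
Its samples lie in the H\"older space $C^\gamma$ for all $\gamma<\beta$. The forward map $F\colon E\to H^t$ is smooth. The white noise $\xi$ in \eqref{eq:model} is independent of $X$ and belongs almost surely to $H^{-t}$. The posterior, that is, the conditional law of $X$ given $Y_n$, is
\[
 \pi_n(\dd x)\propto\exp\big(\ell_n(F(x))\big)\,\pi_0(\dd x),\qquad \ell_n(f)\coloneqq n\ip f{Y_n}-\tfrac n2\|f\|^2 .
\]

\begin{exam}\label{ex:maps}
We keep two forward maps in mind.
\begin{enumerate}
\item[(S)] \emph{Schr\"odinger problem.} Let $d\le3$, $t=2$ and $g\in C^\infty(\bbT)$ with $g>0$. Then $F(x)$ is the solution $u$ of $-\Delta u+e^xu=g$.
\item[(D)] \emph{Deconvolution of a log-normal field.} Let $F(x)=\mathsf Ge^x$, where $\mathsf G$ is a real convolution operator whose symbol has modulus $\asymp(1+|j|)^{-t}$.
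\end{enumerate}
\end{exam}

A sequence of events holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p>0$. Following \cite{EKY}, we write $U_n\prec V_n$ if for every $\eta>0$ we have $U_n\le N^\eta V_n$ w.o.p. If such an inequality contains free variables, it is meant to hold for all of them simultaneously. The symbol $\lesssim$ hides deterministic constants that do not depend on $n$.

\paragraph{Metropolis--Hastings algorithms}
Let $\pi$ be a probability measure and $P$ a transition kernel on $E$. Define the symmetric measure
\[
 \omega(\dd x\,\dd y)\coloneqq\big[\pi(\dd x)P(x,\dd y)\big]\wedge\big[\pi(\dd y)P(y,\dd x)\big].
\]
The MH kernel $K$ draws $y\sim P(x,\cdot)$ and accepts it with probability $\alpha(x,y)$, where $\alpha$ is the density of $\omega$ with respect to $\pi(\dd x)P(x,\dd y)$; see \cite{Tierney}. It is $\pi$-reversible. If $P$ is reversible with respect to $\mu$ and $\pi=w\mu$, then
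\begin{equation}\label{eq:omega}
 \omega(\dd x\,\dd y)=\big(w(x)\wedge w(y)\big)\,\mu(\dd x)P(x,\dd y).
\end{equation}
We call $P$ a \emph{Gaussian proposal} if $P(x,\cdot)$ is a Gaussian measure on $E$ for each $x$. An example is the \emph{pCN proposal for} $\Nv(z,C)$, cf.\ \cite{PSSW},
\[
 P(x,\cdot)=\Nv\big(z+\rho(x-z),s^2C\big),\qquad s\in(0,1],\quad\rho\coloneqq\sqrt{1-s^2}.
\]
It is reversible with respect to $\Nv(z,C)$ and has spectral gap $1-\rho$.

\paragraph{Measures for performance}
The average acceptance rate and the Dirichlet form of $K$ are
\[
 \bar\alpha(K)\coloneqq\omega(E\times E),\qquad \mc E_K(f)\coloneqq\frac12\int(f(x)-f(y))^2\,\omega(\dd x\,\dd y).
\]
The ratio $2\mc E_K(f)/\Var_\pi(f)$ is the normalized expected squared jump distance of $f$. The spectral gap $\gap_\pi(K)$ is one minus the norm of $K$ on the centred functions in $L^2_\pi$. For $\tau\in(0,1/4]$ we define the \emph{bulk gap}
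\[
 \gap^\tau_\pi(K)\coloneqq\inf\Big\{\frac{\mc E_K(f)}{\Var_\pi(f)}\ :\ f\colon E\to[0,1],\ \Var_\pi(f)\ge\tau\Big\}.
\]
It is a variant of the $s$-conductance \cite{LS} and of the approximate spectral gap \cite{Atchade}, and a bound on it is a weak Poincar\'e inequality \cite{ALPW}. For atomless $\pi$,
\begin{equation}\label{eq:order}
 \gap_\pi(K)\le\gap^\tau_\pi(K)\le2\bar\alpha(K).
\end{equation}
The bulk gap controls convergence down to accuracy $\tau$. Indeed, the lazy kernel $K'=(I+K)/2$ satisfies $\Var_\pi(f)-\Var_\pi(K'f)\ge\mc E_K(f)/2$. By iteration,
\[
 \Var_\pi\big((K')^jf\big)\le\max\big\{\tau,\,(1-\gap^\tau_\pi(K)/2)^j\big\}\qquad\text{for all } f\colon E\to[0,1],\ j\ge0 .
\]

\section{Concepts, Assumptions and Kernels}\label{sec:concepts}

\subsection{Robust Performance for Random Data}

The first and last of the following notions are those of \cite{RS22}, adapted to random data.

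\begin{defi}
Let $K_n$ be MH kernels with target $\pi_n$, which may depend on $Y_n$. The family $\{K_n\}$ has
\begin{itemize}
\item a \emph{robust average acceptance rate} (RAAR) if $\bbP(\bar\alpha(K_n)\ge c)\to1$ for some $c>0$;
\item a \emph{robust bulk gap} (RBG) if there is $c>0$ such that $\bbP(\gap^\tau_{\pi_n}(K_n)\ge c)\to1$ for every $\tau\in(0,1/4]$;
\item a \emph{robust spectral gap} (RSG) if $\bbP(\gap_{\pi_n}(K_n)\ge c)\to1$ for some $c>0$.
\end{itemize}
\end{defi}

By \eqref{eq:order} we have $\text{(RSG)}\Rightarrow\text{(RBG)}\Rightarrow\text{(RAAR)}$. Our positive results establish (RBG), and our negative result excludes it.

\subsection{Assumptions on the Forward Map}

The positive results need a pilot estimator at which the linearization of $F$ is elliptic of order $-t$.

\begin{assum}\label{ass:pilot}
There are $m,a\in E$, measurable functions of $Y_n$, such that $B\coloneqq\D F(m)$ extends to a bounded operator $L^2\to H^t$ and the following holds.
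\begin{enumerate}
\item[(i)] $\|X-m\|_\infty\prec N^{-\beta}$.
\item[(ii)] $\|a\|_\infty\prec1\prec\min a$ and $\|\Pi_N^\perp a\|_\infty\prec N^{-t}$. For $v\in L^2$,
\[
 \|Bv\|\prec\|av\|_{-t}\prec\|Bv\|,\qquad\|Bv\|_t\prec\|v\|.
\]
\item[(iii)] $F(x)=F(m)+B\big(x-m+r(x)\big)$ for a smooth map $r\colon E\to E$ whose derivatives are bounded on bounded sets. Moreover $r(m)=0$, $\D r(m)=0$ and
\[
 \|\D^2r(x)[v,v']\|\prec\|v\|\,\|v'\|_\infty\qquad\text{for }\|x-m\|_\infty\le1 .
\]
\end{enumerate}
\end{assum}

The negative result needs one strictly convex functional that the data determine at the parametric rate, together with the regularity of $F(X)$.

\begin{assum}\label{ass:curved}
\leavevmode
\begin{enumerate}
\item[(i)] There are $\psi\in E$ and $V_0\in\bbR$, measurable functions of $Y_n$, such that $1\prec\min\psi$ and the functional $V(x)\coloneqq\int_\bbT e^x\psi$ satisfies $|V(X)-V_0|\prec n^{-1/2}$.
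\item[(ii)] $\bbE\|F(X)\|^2<\infty$, and $\bbE\|\Pi_N^\perp F(X)\|^2\lesssim N^{\eta-2\beta-2t}$ for every $\eta>0$.
\end{enumerate}
\end{assum}

\begin{propo}[Appendix~\ref{app:verify}]\label{prop:verify}
For every $\beta>0$ the maps (S) and (D) satisfy Assumptions~\ref{ass:pilot} and~\ref{ass:curved}, with $m$ and $r$ given by explicit formulas.
\end{propo}

\subsection{Transport-based Proposals}\label{sec:kernels}

Let Assumption~\ref{ass:pilot} hold and let $\beta>d/2$, that is, $\kappa>d$. Fix $\varepsilon$ with $0<2\varepsilon<\beta-d/2$, and put
\[
 \delta\coloneqq N^{\varepsilon-\beta}.
\]
Replacing $F$ by its linearization $A(x)\coloneqq F(m)+B(x-m)$ turns the posterior into the Gaussian measure $\nu_n\propto e^{\ell_n\circ A}\pi_0$. Explicitly,
\[
 \nu_n=\Nv(z_n,C),\qquad C\coloneqq(\Lambda^{2\kappa}+nB^*B)^{-1},\qquad z_n\coloneqq nCB^*\big(Y_n-F(m)+Bm\big).
\]
Its Cameron--Martin space is $H^\kappa$ with the norm $\|v\|_C^2\coloneqq\|v\|_\kappa^2+n\|Bv\|^2$. The operator $J\coloneqq nCB^*B\colon L^2\to H^\kappa$ is characterized by $\ip{Jf}v_C=n\ip{Bf}{Bv}$ for $v\in H^\kappa$. Therefore $Jf$ is the minimizer in
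\begin{equation}\label{eq:q}
 q(f)\coloneqq\min_{v\in H^\kappa}\big\{\|v\|_\kappa^2+n\|B(f-v)\|^2\big\}=n\|Bf\|^2-\|Jf\|_C^2 .
\end{equation}
This is a nonnegative quadratic form on $L^2$, with bilinear form $q(f,f')=n\ip{B(f-Jf)}{Bf'}$. We shall mostly use a second norm on $H^\kappa$, which does not depend on the data:
\[
 |v|_n^2\coloneqq\|v\|_\kappa^2+N^{2\kappa}\|v\|^2 .
\]

Next we correct for the nonlinearity. Fix a smooth function $\chi\colon\bbR\to[-4,4]$ with bounded derivatives and $\chi(u)=u$ for $|u|\le3$. Applying $\chi$ pointwise, define
\[
 \rt(x)\coloneqq r\Big(m+\delta\chi\Big(\frac{x-m}\delta\Big)\Big),\qquad S_n(x)\coloneqq x+J\rt(x),\qquad M(x)\coloneqq J\,\D\rt(x)\big|_{H^\kappa}.
\]
If the operator norm of $M(x)$ with respect to $|\cdot|_n$ exceeds $1/2$ for some $x$, we set $\rt\coloneqq0$ instead. Lemma~\ref{lem:map} shows that w.o.p.\ this does not happen.

For every $z\in E$ the iteration $x\leftarrow z-J\rt(x)$ is a contraction on $z+H^\kappa$. Hence $S_n$ is a bijection of $E$. Its inverse $T_n$ is Borel measurable and satisfies $|T_n(z+v)-T_n(z)|_n\le2|v|_n$ for $v\in H^\kappa$. Our reference measure is
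\[
 \mu_n\coloneqq(T_n)_*\nu_n .
\]
We show in Lemma~\ref{lem:weight} that $w_n\coloneqq\dd\pi_n/\dd\mu_n$ is given by
\begin{align}
 w_n(x)&\propto\exp\Big(\Psi(x)+\ell_n(F(x))-\ell_n\big(A(x+\rt(x))\big)\Big),\label{eq:w}\\
 \Psi(x)&\coloneqq\ip{\rt(x)}{\phi}-\tfrac12q(\rt(x))-\log\det\big(I+M(x)\big),\qquad\phi\coloneqq nB^*\big(Y_n-A(z_n)\big).\label{eq:Psi}
\end{align}

\begin{alg}\label{alg}
Fix $s\in(0,1]$. From the current state $x\in E$ proceed as follows.
\begin{enumerate}
\item Draw $\zeta\sim\Nv(0,C)$ and set $y\coloneqq T_n\big(z_n+\rho(S_n(x)-z_n)+s\zeta\big)$.
\item Move to $y$ with probability $1\wedge w_n(y)/w_n(x)$, and stay at $x$ otherwise.
\end{enumerate}
\end{alg}

The proposal is the pushforward under the bijection $T_n$ of the pCN proposal for $\nu_n$. It is therefore $\mu_n$-reversible with spectral gap $1-\rho$; see \cite[Appendix~A]{RS22}. For $s=1$ and without the truncation, Algorithm~\ref{alg} is the RTO independence sampler with linearization point $m$. The truncation plays the role of the trust region in \cite{BCMW}.

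\section{Concentration Robustness of Transport and Gaussian Proposals}

We first show that $\mu_n$ approximates $\pi_n$ whenever $\beta>d/2$. We then show that $\mu_n$ is nearly Gaussian for $\beta>t$, and that every Gaussian proposal fails for $\beta<t$.

\subsection{The case of transport proposals}\label{sec:transport}

\subsubsection{Main result}

\begin{theo}[Concentration robustness of the transport proposal]\label{thm:transport}
Let $\beta>d/2$ and let Assumption~\ref{ass:pilot} hold. Fix $s\in(0,1]$ and $0<2\varepsilon<\beta-d/2$. Let $K_n$ be the kernel of Algorithm~\ref{alg}, and put $\vartheta_n\coloneqq N^{d/2-\beta+2\varepsilon}\to0$. For every $p>0$ the following holds w.o.p.
\begin{enumerate}
\item There is a Borel set $W\subset E$ with
\[
 \pi_n(W^c)+\mu_n(W^c)\le n^{-p}\qquad\text{and}\qquad|\log w_n|\le\vartheta_n\ \text{ on }W .
\]
Moreover, $\TV(\pi_n,\mu_n)\le2\vartheta_n$.
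\item With $\tau=n^{-p}$,
\[
 \bar\alpha(K_n)\ge1-2\vartheta_n,\qquad\gap^{\tau}_{\pi_n}(K_n)\ge(1-3\vartheta_n)\big(1-\sqrt{1-s^2}\big).
\]
\end{enumerate}
In particular, $\{K_n\}$ satisfies (RBG).
\end{theo}

\begin{proof}
Call a quantity \emph{negligible} if for every $p$ it is at most $n^{-p}$ w.o.p. Let
\[
 U_j\coloneqq\{x\in E:\|x-m\|_\infty\le j\delta\},\qquad j=1,2,3 .
\]
Since $m$ is a function of $Y_n$, we have $\bbE\,\pi_n(U_1^c)=\bbP(\|X-m\|_\infty>\delta)$. By Assumption~\ref{ass:pilot}(i) and Markov's inequality, $\pi_n(U_1^c)$ is negligible. By Lemma~\ref{lem:map}, w.o.p.\ $\rt=r$ on $U_3$, so that $F(x)=A(x+\rt(x))$ there. Hence \eqref{eq:w} gives
\begin{equation}\label{eq:local}
 w_n\propto e^{\Psi}\quad\text{on }U_3 .
\end{equation}
Below, Lipschitz constants are taken along $H^\kappa$ with respect to $|\cdot|_n$. By Lemma~\ref{lem:weight}, $\Psi$ is bounded and has Lipschitz constant $\prec N^{d/2}\delta=N^{-\varepsilon}\vartheta_n$. By \eqref{eq:embed}, $x\mapsto\|x-m\|_\infty$ has Lipschitz constant $\lesssim N^{-\beta}=N^{-\varepsilon}\delta$.

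\emph{Step 1: $\mu_n(U_2)\ge1/2$ w.o.p.} Define
\[
 f(x)\coloneqq\min\big\{1,(2-\|x-m\|_\infty/\delta)_+\big\}\,e^{\Psi(x)/2}.
\]
Its local Lipschitz constant is $\prec N^{-\varepsilon}\mathbf 1_{U_2}e^{\Psi/2}$. By \eqref{eq:local} and $\pi_n(U_1)\ge1/2$,
\[
 \mu_n(\mathbf 1_{U_2}e^\Psi)\le2\mu_n(\mathbf 1_{U_1}e^\Psi)\le2\mu_n(f^2).
\]
The Poincar\'e inequality in Lemma~\ref{lem:map} therefore yields $\Var_{\mu_n}(f)\prec N^{-2\varepsilon}\mu_n(f^2)$. On the other hand, $f$ vanishes outside $U_2$, so $\mu_n(f)^2\le\mu_n(U_2)\,\mu_n(f^2)$. Since $\mu_n(f^2)>0$, we obtain $1-\mu_n(U_2)\prec N^{-2\varepsilon}$.

\emph{Step 2: the set $W$.} By Step~1 the $\mu_n$-median of $\|x-m\|_\infty$ is at most $2\delta$. The concentration inequality in Lemma~\ref{lem:map} shows that $\mu_n(U_3^c)$ is negligible. Let $\Psi_0$ be $\Psi$ minus its $\mu_n$-median. The same inequality shows that $\mu_n(|\Psi_0|>\vartheta_n/3)$ is negligible and that $\mu_n(e^{2\Psi_0})\le2$ w.o.p. Put
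\[
 W\coloneqq U_3\cap\{|\Psi_0|\le\vartheta_n/3\}.
\]
Then $\mu_n(W^c)$ is negligible, and by the Cauchy--Schwarz inequality so is $\mu_n(\mathbf 1_{W^c}e^{\Psi_0})$. On $U_3$ we have $w_n=ce^{\Psi_0}$ with $c=\pi_n(U_3)/\mu_n(\mathbf 1_{U_3}e^{\Psi_0})$. The preceding estimates give $|\log c|\le\vartheta_n/2$ w.o.p. Hence $|\log w_n|\le\vartheta_n$ on $W$, and
\[
 \pi_n(W^c)\le\pi_n(U_3^c)+c\,\mu_n(\mathbf 1_{W^c}e^{\Psi_0})
\]
is negligible. Finally, $\TV(\pi_n,\mu_n)=\mu_n((1-w_n)_+)\le\vartheta_n+\mu_n(W^c)$. This proves the first statement.

\emph{Step 3.} The second statement follows from Lemma~\ref{lem:transfer} and the first statement with a sufficiently large exponent in place of $p$.
\end{proof}

\subsubsection{Auxiliary Results}

\paragraph{Stability of the bulk gap.}
The first lemma is in the spirit of the stability estimates in \cite{RS22}.

\begin{lem}\label{lem:transfer}
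Let $P$ be $\mu$-reversible with spectral gap $1-\rho\le1$, and let $K$ be the MH kernel with proposal $P$ and target $\pi=w\mu$. Suppose that $|\log w|\le\vartheta$ on a set $W$ with $\pi(W^c)+\mu(W^c)\le\sigma$. Then
\[
 \bar\alpha(K)\ge1-\vartheta-2\sigma,\qquad\gap^\tau_\pi(K)\ge e^{-2\vartheta}(1-\rho)-2\sigma/\tau .
\]
\end{lem}

\begin{proof}
By \eqref{eq:omega} we have $\omega\ge e^{-\vartheta}\mu(\dd x)P(x,\dd y)$ on $W\times W$. The complement of $W\times W$ has mass at most $2\sigma$ under $\mu(\dd x)P(x,\dd y)$. This gives the first bound, and for $f\colon E\to[0,1]$ it gives
\[
 \mc E_K(f)\ge e^{-\vartheta}(1-\rho)\Var_\mu(f)-\sigma .
\]
Combine this with $\Var_\pi(f)\le\pi\big((f-\mu(f))^2\big)\le e^\vartheta\Var_\mu(f)+\sigma$.
\end{proof}

\paragraph{The linearized problem.}
The functions $\gamma_k^{1/2}e_k$ with $\gamma_k\coloneqq(\lambda_k^{2\kappa}+N^{2\kappa})^{-1}$ form an orthonormal basis of $(H^\kappa,|\cdot|_n)$. Since $\kappa>d$,
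\begin{equation}\label{eq:sums}
 \sum_k\gamma_k\lesssim N^{-2\beta},\qquad\sum_k\gamma_k^{1/2}\lesssim N^{d-\kappa}.
\end{equation}
In particular,
\begin{equation}\label{eq:embed}
 \|v\|\le N^{-\kappa}|v|_n,\qquad\|v\|_\infty\lesssim N^{-\beta}|v|_n .
\end{equation}

\begin{lem}\label{lem:linear}
For $v\in H^\kappa$ and $f\in L^2$,
\[
 |v|_n\prec\|v\|_C,\qquad q(f)\prec N^{2\kappa}\|f\|^2,\qquad|Jf|_n\prec N^\kappa\|f\|,\qquad\|\phi\|\prec N^{\kappa+d/2}.
\]
\end{lem}

\begin{proof}
By Assumption~\ref{ass:pilot}(ii),
\[
 \|f\|^2\prec\ip f{af}=\ip{\Pi_Nf}{af}+\ip{\Pi_N^\perp f}{af}\prec N^t\|f\|\,\|Bf\|+\|\Pi_N^\perp f\|\,\|f\|,
\]
where we use that $\|\Pi_Nf\|_t\lesssim N^t\|f\|$. Since $\sqrt n=N^{\kappa+t}$, this means that
\begin{equation}\label{eq:low}
 N^\kappa\|f\|\prec\sqrt n\,\|Bf\|+N^\kappa\|\Pi_N^\perp f\| .
\end{equation}
Together with $N^\kappa\|\Pi_N^\perp v\|\lesssim\|v\|_\kappa$ we obtain the first claim.

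The product $(\Pi_Na)(\Pi_{2N}^\perp f)$ contains only frequencies with $|j|_\infty>N$, and $\|\Pi_N^\perp a\|_\infty\prec N^{-t}$. Hence $\|B\Pi_{2N}^\perp f\|\prec N^{-t}\|\Pi_{2N}^\perp f\|$. The choice $v=\Pi_{2N}f$ in \eqref{eq:q} gives
\begin{equation}\label{eq:qup}
 q(f)\prec\|\Pi_{2N}f\|_\kappa^2+N^{2\kappa}\|\Pi_{2N}^\perp f\|^2,
\end{equation}
which implies the second claim.

By \eqref{eq:q}, both $\|Jf\|_\kappa$ and $\sqrt n\|B(f-Jf)\|$ are at most $q(f)^{1/2}$. Applying \eqref{eq:low} to $f-Jf$ yields
\[
 N^\kappa\|f-Jf\|\prec q(f)^{1/2}+N^\kappa\|f\|+\|Jf\|_\kappa\prec N^\kappa\|f\|,
\]
and the third claim follows.

For the last claim, put $y'\coloneqq Y_n-F(m)+Bm=B(X+r(X))+n^{-1/2}\xi$. Then $Y_n-A(z_n)=y'-Bz_n$, and $n\ip{Bf}{Bz_n}=\ip{Jf}{z_n}_C=n\ip{BJf}{y'}$. Thus
\[
 \ip f\phi=n\ip{B(f-Jf)}{y'}=q\big(f,X+r(X)\big)+\sqrt n\,\ip{B(f-Jf)}\xi .
\]
Gaussian moment bounds give
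\[
 \|\Pi_{2N}X\|_\kappa\prec N^{d/2},\quad\|\Pi_{2N}^\perp X\|\prec N^{-\beta},\quad\|\Pi_N\xi\|\prec N^{d/2},\quad\|\Pi_N^\perp\xi\|_{-t}\prec N^{d/2-t}.
\]
So $q(X)\prec N^d$ by \eqref{eq:qup}. Assumption~\ref{ass:pilot} gives $\|r(X)\|\prec N^{-2\beta}$, and hence $q(r(X))\prec N^{d-2\beta}$. By the Cauchy--Schwarz inequality for $q$, the first term is $\prec N^{\kappa+d/2}\|f\|$. The modulus of the second term is at most
\[
 \sqrt n\,\|B(f-Jf)\|\,\|\Pi_N\xi\|+\sqrt n\,\|B(f-Jf)\|_t\,\|\Pi_N^\perp\xi\|_{-t}\prec N^{\kappa+d/2}\|f\|,
\]
because $\|B(f-Jf)\|_t\prec\|f-Jf\|\prec\|f\|$.
\end{proof}

\paragraph{The transport map and the weight.}
Operator norms below refer to $(H^\kappa,|\cdot|_n)$. Let $G\colon E\to L^2$ be bounded and linear. Expanding in the basis $\gamma_k^{1/2}e_k$ shows that $JG$ is of trace class on $H^\kappa$. By \eqref{eq:sums} and Lemma~\ref{lem:linear}, its trace norm and Hilbert--Schmidt norm satisfy
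\begin{equation}\label{eq:schatten}
 \|JG\|_{\tr}\prec N^d\sup_k\|Ge_k\|,\qquad\|JG\|_{\mathrm{HS}}\prec N^{d/2}\sup_k\|Ge_k\| .
\end{equation}
In particular, $x\mapsto M(x)$ is bounded and continuously differentiable in trace norm.

\begin{lem}\label{lem:map}
W.o.p.\ $\rt$ is not reset to zero, and for all $x\in E$,
\begin{equation}\label{eq:rbounds}
 \|\rt(x)\|\prec\delta^2,\qquad\|\D\rt(x)v\|\prec\delta\|v\|,\qquad\|\D^2\rt(x)[v,v']\|\prec\|v\|\,\|v'\|_\infty .
\end{equation}
Moreover, there is $c_n\prec1$ with the following property. Let $f\colon E\to\bbR$ be Borel and $L$-Lipschitz along $H^\kappa$ with respect to $|\cdot|_n$, with local Lipschitz constant $|\nabla f|$ and $\mu_n$-median $f_0$. Then, for $u>0$,
\[
 \Var_{\mu_n}(f)\le c_n^2\,\mu_n(|\nabla f|^2),\qquad\mu_n(|f-f_0|>u)\le2\exp\Big(-\frac{u^2}{2c_n^2L^2}\Big).
\]
\end{lem}

\begin{proof}
For $\|x-m\|_\infty\le4\delta$, Assumption~\ref{ass:pilot}(iii) and Taylor's formula give \eqref{eq:rbounds} with $r$ in place of $\rt$. The first two derivatives of $u\mapsto\delta\chi(u/\delta)$ are $O(1)$ and $O(1/\delta)$. So the chain rule gives \eqref{eq:rbounds} for the truncated map. By Lemma~\ref{lem:linear} and \eqref{eq:embed},
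\[
 |M(x)v|_n\prec N^\kappa\delta\|v\|\le\delta|v|_n ,
\]
so w.o.p.\ no reset occurs. Finally, $|T_n(z+v)-T_n(z)|_n\le2|v|_n\prec\|v\|_C$. The two inequalities therefore follow from Theorem~\ref{thm:tools}(1) applied to $f\circ T_n$ and $\nu_n$.
\end{proof}

\begin{lem}\label{lem:weight}
The measures $\mu_n$ and $\pi_n$ are equivalent, and \eqref{eq:w} holds. The function $\Psi$ is bounded, and
\[
 |\Psi(x+v)-\Psi(x)|\prec N^{d/2}\delta\,|v|_n\qquad\text{for }x\in E,\ v\in H^\kappa .
\]
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:tools}(2) to the shift $J\rt$, for which $C^{-1}J\rt=nB^*B\rt\in L^2$. The determinant is positive because $\|M(x)\|\le1/2$. We obtain
\begin{equation}\label{eq:density}
 \log\frac{\dd\mu_n}{\dd\nu_n}(x)=\log\det(I+M(x))-n\ip{B\rt(x)}{B(x-z_n)}-\tfrac12\|J\rt(x)\|_C^2 .
\end{equation}
Expanding the square in $\ell_n$ gives
\[
 \ell_n\big(A(x+\rt(x))\big)-\ell_n(A(x))=\ip{\rt(x)}\phi-n\ip{B\rt(x)}{B(x-z_n)}-\tfrac n2\|B\rt(x)\|^2 .
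\]
By \eqref{eq:q}, this expression minus \eqref{eq:density} equals $\Psi(x)$. Since $\dd\pi_n/\dd\nu_n\propto e^{\ell_n\circ F-\ell_n\circ A}$, we have proved \eqref{eq:w}. The function $\Psi$ is bounded because $\rt$ and $\|M\|_{\tr}$ are.

We now differentiate the three terms of \eqref{eq:Psi} in a direction $v\in H^\kappa$. By Lemma~\ref{lem:linear}, \eqref{eq:embed}, \eqref{eq:schatten} and \eqref{eq:rbounds},
\begin{align*}
 |\ip{\D\rt(x)v}\phi|&\prec N^{\kappa+d/2}\delta\|v\|\le N^{d/2}\delta\,|v|_n,\\
 |q(\rt(x),\D\rt(x)v)|&\prec N^{2\kappa}\delta^3\|v\|\le N^{2\varepsilon-\beta}N^{d/2}\delta\,|v|_n,\\
 \big|\tr\big((I+M(x))^{-1}J\,\D^2\rt(x)[v,\cdot]\big)\big|&\prec N^d\|v\|\le N^{d/2-\beta}|v|_n .
\end{align*}
As $2\varepsilon<\beta$ and $N^{-\beta}\le\delta$, each bound is at most $N^{d/2}\delta|v|_n$.
\end{proof}

\subsection{The case of Gaussian proposals}\label{sec:gauss}

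The following heuristic, which the proofs do not use, explains the threshold. The posterior has about $N^d$ directions with variance of order $N^{-2\kappa}$. A Gaussian move of this size changes the quadratic part of a strictly convex functional by a random amount of order $N^{d/2-2\kappa}$. The data determine the functional $V$ of Assumption~\ref{ass:curved} to within $n^{-1/2}=N^{-\kappa-t}$. The ratio of these two quantities is $N^{t-\beta}$.

\subsubsection{Main result}

\begin{theo}[Smoothness threshold for Gaussian proposals]\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item Let $\beta>t$, let Assumption~\ref{ass:pilot} hold, and choose $0<2\varepsilon<\beta-t$. Let $\bar x_n$ be the mean of $\mu_n$ and $\bar\nu_n\coloneqq\Nv(\bar x_n,C)$. Then
\[
 \TV(\pi_n,\bar\nu_n)\prec N^{t-\beta+2\varepsilon}.
\]
Let $K_n$ be the MH kernel that uses the pCN proposal for $\bar\nu_n$ with fixed $s\in(0,1]$. For all fixed $\tau\in(0,1/4]$ and $\eta>0$, w.o.p.
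\[
 \bar\alpha(K_n)\ge1-\eta,\qquad\gap^\tau_{\pi_n}(K_n)\ge1-\sqrt{1-s^2}-\eta .
\]
In particular, $\{K_n\}$ satisfies (RBG).
\item Let $0<\beta<t$, let Assumption~\ref{ass:curved} hold, and let $0<c<\frac{t-\beta}{5(2\beta+2t+d)}$. With probability tending to one, every MH kernel $K$ with target $\pi_n$ and a Gaussian proposal satisfies
\[
 \gap_{\pi_n}(K)\le\gap^{1/100}_{\pi_n}(K)\le n^{-c}.
\]
In particular, no family of such kernels satisfies (RBG) or (RSG).
\end{enumerate}
\end{theo}

\begin{proof}
\emph{First statement.} Lemma~\ref{lem:KL} and Pinsker's inequality give $\TV(\mu_n,\bar\nu_n)\prec N^t\delta$. Since $t>d/2$, the bound on $\sigma_n\coloneqq\TV(\pi_n,\bar\nu_n)$ follows from Theorem~\ref{thm:transport}. Let $w=\dd\pi_n/\dd\bar\nu_n$ and $W=\{|\log w|\le\sigma_n^{1/2}\}$. Outside $W$ we have
\[
 \frac{|w-1|}{w+1}=\tanh\frac{|\log w|}2\ge\frac{\sigma_n^{1/2}}3 .
\]
Thus $\pi_n(W^c)+\bar\nu_n(W^c)\le6\sigma_n^{1/2}$, and Lemma~\ref{lem:transfer} gives the claim.

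\emph{Second statement.} Fix a small $\eta>0$. Put $k_*\coloneqq\lceil N^{d+2\eta}\rceil$ and
\[
 \mc V\coloneqq\big\{x\in E:\ \|x\|_\infty\le\eta\log N,\ |V(x)-V_0|\le N^\eta n^{-1/2}\big\}.
\]
By Fernique's theorem and Assumption~\ref{ass:curved}(i), $X\in\mc V$ w.o.p. The set $\mc V$ depends only on $Y_n$, so $\pi_n(\mc V^c)\le1/n$ w.o.p. Let $g_k(x)$ be the standard normal distribution function evaluated at $\lambda_k^\kappa\ip x{e_k}$. Under $\pi_0$ it is uniform on $[0,1]$. Call $k$ \emph{uninformed} if the law of $g_k$ under $\pi_n$ is within total variation distance $10^{-4}$ of the uniform law. By Lemma~\ref{lem:info}, with probability tending to one,
\[
 \pi_n(\mc V^c)\le1/n,\qquad\min\psi\ge N^{-\eta},\qquad\text{at least half of all }k\le k_*\text{ are uninformed.}
\]
We fix such data. The rest of the argument is deterministic, and its constants do not depend on the proposal. Let $P$ be any Gaussian proposal, and let $\Phi(x)$ be the mean of $P(x,\cdot)$.

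\emph{Step 1: accepted proposals lie close to the proposal mean.} Define
\[
 R(x,y)\coloneqq\frac1{k_*}\sum_{k\le k_*}\big(g_k(y)-g_k(\Phi(x))\big)^2\le\min\Big\{1,\ \frac{\lambda_{k_*}^{2\kappa}}{k_*}\sum_{k\le k_*}\ip{y-\Phi(x)}{e_k}^2\Big\}.
\]
Fix $x$, and let $\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of the covariance operator of $P(x,\cdot)$ on $L^2$. By Ky Fan's maximum principle,
\[
 \int_{\mc V}R(x,y)\,P(x,\dd y)\le\min\Big\{P(x,\mc V),\ \frac{\lambda_{k_*}^{2\kappa}}{k_*}\sum_{k\le k_*}\theta_k\Big\}.
\]
Lemma~\ref{lem:noise} gives $P(x,\mc V)^4\sum_{k\le k_*}\theta_k\lesssim N^{3\eta}\sqrt{k_*/n}$. Using $\min\{u,v\}\le(u^4v)^{1/5}$ and $\lambda_{k_*}\asymp k_*^{1/d}$, we find
\[
 \int_{\mc V}R(x,y)\,P(x,\dd y)\lesssim\Big(\frac{N^{3\eta}\lambda_{k_*}^{2\kappa}}{\sqrt{k_*n}}\Big)^{1/5}\lesssim N^{(\beta-t)/5+O(\eta)} .
\]
The measure $\omega$ is symmetric and bounded by $\pi_n(\dd x)P(x,\dd y)$, so $\omega(E\times\mc V^c)\le\pi_n(\mc V^c)\le1/n$. Therefore $\int R\,\dd\omega\lesssim N^{(\beta-t)/5+O(\eta)}$. Since half of the indices are uninformed, there is an uninformed $k$ such that $g\coloneqq g_k$ satisfies
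\begin{equation}\label{eq:small}
 \int\big(g(y)-g(\Phi(x))\big)^2\,\omega(\dd x\,\dd y)\lesssim N^{(\beta-t)/5+O(\eta)} .
\end{equation}

\emph{Step 2: an almost invariant function.} The map $\Phi$ may move points far, so $g$ itself need not be almost invariant. But by symmetry an accepted move from $x$ to $y$ has both $y$ close to $\Phi(x)$ and $x$ close to $\Phi(y)$. We therefore consider
\[
 f_+\coloneqq\max\{g,g\circ\Phi\},\qquad f_-\coloneqq\min\{g,g\circ\Phi\}.
\]
The maximum and the minimum are symmetric in their arguments and $1$-Lipschitz. Hence
\[
 \big(f_\pm(y)-f_\pm(x)\big)^2\le\big(g(y)-g(\Phi(x))\big)^2+\big(g(x)-g(\Phi(y))\big)^2 .
\]
As $\omega$ is symmetric, $\mc E_K(f_\pm)$ is at most the left-hand side of \eqref{eq:small}.

At every point $g$ equals $f_+$ or $f_-$. With $c_\pm\coloneqq\pi_n(f_\pm)\in[0,1]$ we get
\[
 \Var_{\pi_n}(f_+)+\Var_{\pi_n}(f_-)\ge\pi_n\big(\min\{(g-c_+)^2,(g-c_-)^2\}\big)\ge\tfrac1{48}-10^{-4}>\tfrac1{50}.
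\]
Here $1/48$ is the least mean squared distance of a uniform variable on $[0,1]$ from a set of two points. So one of $f_\pm$ has variance at least $1/100$, and $\gap^{1/100}_{\pi_n}(K)\lesssim N^{(\beta-t)/5+O(\eta)}$. By \eqref{eq:N} this is at most $n^{-c}$ for small $\eta$ and large $n$.
\end{proof}

\subsubsection{Auxiliary Results}

\paragraph{Gaussian approximation of the reference measure.}
For $\beta>t$ the transport map is a translation up to a small error.

\begin{lem}\label{lem:KL}
Under the assumptions of Theorem~\ref{thm:gauss}(1), $\KL(\mu_n\|\bar\nu_n)\prec N^{2t}\delta^2$.
\end{lem}

\begin{proof}
Let $b\coloneqq\mu_n(\rt)$ and $r_0\coloneqq\rt-b$. Then $\bar x_n=z_n-Jb$, and the map $x\mapsto x+Jr_0(x)$ pushes $\mu_n$ forward to $\bar\nu_n$. As in \eqref{eq:density},
\[
 \log\frac{\dd\mu_n}{\dd\bar\nu_n}(x)=\log\det(I+M(x))-n\ip{Br_0(x)}{B(x-\bar x_n)}-\tfrac12\|Jr_0(x)\|_C^2 .
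\]
Write $x=T_n(z)$ with $z\sim\nu_n$, so that $x-\bar x_n=z-z_n-Jr_0(x)$. The right-hand side becomes
\[
 \log\det(I+M(x))-n\ip{Br_0(x)}{B(z-z_n)}+\tfrac12\|Jr_0(x)\|_C^2 .
\]
The derivative of $z\mapsto Jr_0(T_n(z))$ along $H^\kappa$ is $M(I+M)^{-1}$. Integration by parts, that is, Theorem~\ref{thm:tools}(2), gives
\[
 \KL(\mu_n\|\bar\nu_n)=\mu_n\Big(\log\det(I+M)-\tr\big(M(I+M)^{-1}\big)\Big)+\tfrac12\mu_n\big(\|Jr_0\|_C^2\big).
\]
The first integrand equals $\sum_{j\ge2}(-1)^j(1-1/j)\tr M^j$. Since $\|M\|\le1/2$, it is at most $2\|M\|_{\mathrm{HS}}^2$, which is $\prec N^d\delta^2$ by \eqref{eq:schatten} and \eqref{eq:rbounds}.

For the second term, \eqref{eq:q} gives $\|Jr_0\|_C^2\le n\|Br_0\|^2$. By Assumption~\ref{ass:pilot}(ii) we have $\|B^*e_k\|\prec\lambda_k^{-t}$. So the function $\ip{\rt}{B^*e_k}$ has Lipschitz constant $\prec\lambda_k^{-t}\delta N^{-\kappa}$, and Lemma~\ref{lem:map} yields
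\[
 n\,\mu_n\big(\|Br_0\|^2\big)=n\sum_k\Var_{\mu_n}\ip{\rt}{B^*e_k}\prec n\delta^2N^{-2\kappa}\sum_k\lambda_k^{-2t}\lesssim N^{2t}\delta^2 .
\]
The series converges, and $N^d\le N^{2t}$, because $t>d/2$.
\end{proof}

\paragraph{Anti-concentration.}
For polynomials, bounds of the following type are due to Carbery and Wright \cite{CW}. We need a version for strongly convex functions that improves with the dimension.

\begin{lem}\label{lem:anti}
Let $\zeta\sim\Nv(0,I_k)$, let $D\subset\bbR^k$ be closed and convex, and let $h\colon D\to\bbR$ be continuous with $h-|\cdot|^2/2$ convex. For all $h_0\in\bbR$ and $u>0$,
\[
 \bbP\big(\zeta\in D,\ |h(\zeta)-h_0|\le u\big)^4\le480\,u/\sqrt k .
\]
\end{lem}

\begin{proof}
Let $D_+=\{h\le h_0+u\}$ and $D_-=\{h<h_0-u\}$, both subsets of $D$. Suppose that $p\coloneqq\bbP(\zeta\in D_+\setminus D_-)>0$. By Markov's inequality there is $b\in D_+$ with $|b|^2\le2k/p$. Put $\varrho^2\coloneqq kp^2/12$. Anderson's inequality and the Chernoff bound for the $\chi^2$ distribution give
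\[
 \bbP(|\zeta-b|\le\varrho)\le\bbP(|\zeta|\le\varrho)\le(ep^2/12)^{k/2}\le p/2 .
\]
Let $\lambda\coloneqq10u/\varrho^2=120u/(kp^2)$. If $\lambda>1/2$, then $p^2<240u/k$ and the claim holds. Otherwise put $\zeta'\coloneqq(1-\lambda)\zeta+\lambda b$. If $\zeta\in D_+$ and $|\zeta-b|>\varrho$, then $\zeta'\in D$ and strong convexity gives
\[
 h(\zeta')\le h_0+u-\tfrac12\lambda(1-\lambda)\varrho^2\le h_0-\tfrac32u .
\]
Hence $\bbP(\zeta'\in D_-)\ge\bbP(\zeta\in D_+)-p/2=\bbP(\zeta\in D_-)+p/2$. The laws of $\zeta'$ and $\zeta$ are thus at total variation distance at least $p/2$. Their Kullback--Leibler divergence is
\[
 \tfrac12\lambda^2|b|^2+\tfrac k2\big((1-\lambda)^2-1-2\log(1-\lambda)\big)\le\tfrac12\lambda^2|b|^2+\tfrac32k\lambda^2\le\tfrac52k\lambda^2/p .
\]
By Pinsker's inequality, $p/2\le2\lambda\sqrt{k/p}$. This says that $p^{7/2}\le480u/\sqrt k$, and $p^4\le p^{7/2}$.
\end{proof}

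\begin{lem}\label{lem:noise}
Let $\mc V$ be as in the proof of Theorem~\ref{thm:gauss}, and suppose that $\min\psi\ge N^{-\eta}$. Let $Q$ be a Gaussian measure on $E$ whose covariance operator on $L^2$ has eigenvalues $\theta_1\ge\theta_2\ge\dots$. Then, for all $k$,
\[
 Q(\mc V)^4\,\theta_k\le480\,N^{3\eta}(kn)^{-1/2}.
\]
\end{lem}

\begin{proof}
We may assume that $\theta_k>0$. The $L^2$-orthonormal eigenvectors $v_1,\dots,v_k$ then belong to the Cameron--Martin space of $Q$, and so to $E$. A sample of $Q$ can be written as
\[
 y(\zeta)=y_0+\sum_{j\le k}\theta_j^{1/2}\zeta_jv_j,
\]
where $\zeta\sim\Nv(0,I_k)$ is independent of $y_0$. Condition on $y_0$, and let $D\coloneqq\{\zeta:\|y(\zeta)\|_\infty\le\eta\log N\}$. For $\zeta\in D$,
\[
 \D^2V(y(\zeta))[v,v]=\int_\bbT e^{y(\zeta)}\psi\,v^2\ge N^{-2\eta}\|v\|^2 .
\]
So $h(\zeta)\coloneqq N^{2\eta}V(y(\zeta))/\theta_k$ has Hessian at least $I_k$ on $D$. Apply Lemma~\ref{lem:anti} with $u=N^{3\eta}n^{-1/2}/\theta_k$ and integrate over $y_0$.
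\end{proof}

\paragraph{The number of informed directions.}
It remains to show that the data leave most frequencies slightly above $N$ uninformed.

\begin{lem}\label{lem:info}
Let Assumption~\ref{ass:curved}(ii) hold, and let $k_*=\lceil N^{d+2\eta}\rceil$. With probability $1-O(N^{-\eta})$, at least half of all $k\le k_*$ are uninformed.
\end{lem}

\begin{proof}
The mutual information $\bbE\KL(\pi_n\|\pi_0)$ of $X$ and $Y_n$ is at most the expected divergence of the conditional law of $Y_n$ given $X$ from any fixed measure. Take the centred Gaussian product measure with variance $1+1/n$ on the Fourier modes in the range of $\Pi_N$, and variance $1/n$ on the others. This gives
\[
 \bbE\KL(\pi_n\|\pi_0)\lesssim N^d\log(1+n)+\bbE\|F(X)\|^2+n\,\bbE\|\Pi_N^\perp F(X)\|^2\lesssim N^{d+\eta}.
\]
The coordinates $\ip x{e_k}$ are independent under $\pi_0$. Hence $\KL(\pi_n\|\pi_0)$ is at least the sum of the divergences of the one-dimensional marginals. By Pinsker's inequality, each index that is not uninformed contributes at least $2\cdot10^{-8}$ to this sum. The expected number of such indices is therefore $\lesssim N^{d+\eta}$, and Markov's inequality completes the proof.
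\end{proof}

\appendix

\section{Verification of the assumptions}\label{app:verify}

We prove Proposition~\ref{prop:verify}. Let $\gamma\in(0,\beta)$ be any non-integer. We use three standard facts.
\begin{itemize}
\item By Fernique's theorem, $e^{\|X\|_\infty}$ and $\|e^X\|_{C^\gamma}$ have finite moments of all orders. In particular they are $\prec1$.
\item By Jackson's theorem and the bound on the Lebesgue constant of $\Pi_N$, we have $\|\Pi_N^\perp f\|_\infty\lesssim\log^d(2+N)\,N^{-\gamma'}\|f\|_{C^{\gamma'}}$ for non-integer $\gamma'>0$.
\item A centred Gaussian trigonometric polynomial of degree at most $n$ with pointwise variance at most $\sigma^2$ has supremum norm $\prec\sigma$. This follows from Nikolskii's inequality in $L^p$ with large $p$.
\end{itemize}

\paragraph{Deconvolution.}
Let $a\coloneqq\mathsf G^{-1}\Pi_NY_n$ and $m\coloneqq\log a$. If $\min a\le0$, take $a=1$ and $m=0$ instead. We have
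\[
 \mathsf G^{-1}\Pi_NY_n-e^X=-\Pi_N^\perp e^X+n^{-1/2}\mathsf G^{-1}\Pi_N\xi .
\]
The last term has pointwise variance $\lesssim N^{2t+d}/n=N^{-2\beta}$. As $\gamma<\beta$ is arbitrary, $\|a-e^X\|_\infty\prec N^{-\beta}$. This gives Assumption~\ref{ass:pilot}(i) and the bounds on $a$, since $\Pi_N^\perp a=0$. Next, $Bv=\mathsf G(av)$, which gives the rest of (ii). Part (iii) holds with $r(x)=e^{x-m}-1-(x-m)$.

For Assumption~\ref{ass:curved}(i) take $\psi=1$ and $V_0=\ip{Y_n}1/\ip{\mathsf G1}1$. Part (ii) follows from $\|\Pi_N^\perp\mathsf Ge^X\|\lesssim N^{-t}\|\Pi_N^\perp e^X\|$ and the first two facts.

\paragraph{Schr\"odinger problem.}
Let $L_x\coloneqq-\Delta+e^x$. The energy estimate gives $\|f\|\le e^{\|x\|_\infty}\|L_xf\|$, and the equation then bounds $\|\Delta f\|$. So $L_x\colon H^2\to L^2$ is an isomorphism, and by duality so is $L_x\colon L^2\to H^{-2}$. The norms of these maps and of their inverses are $\lesssim e^{2\|x\|_\infty}$. Hence $F(x)=L_x^{-1}g$ is smooth, with
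\begin{equation}\label{eq:DF}
\begin{aligned}
 \D F(x)v&=-L_x^{-1}\big(e^xF(x)v\big),\\
 \D^2F(x)[v,v']&=-L_x^{-1}\Big(e^x\big(F(x)vv'+v\,\D F(x)v'+v'\,\D F(x)v\big)\Big).
\end{aligned}
\end{equation}
The maximum principle gives $e^{-\|x\|_\infty}\min g\le F(x)\le e^{\|x\|_\infty}\max g$.

Let $u\coloneqq F(X)$. Applying Schauder estimates finitely many times to $u=\Lambda^{-2}(g+u-e^Xu)$ bounds $\|u\|_{C^{\gamma+2}}$ by a polynomial in $e^{\|X\|_\infty}$ and $\|e^X\|_{C^\gamma}$. This proves Assumption~\ref{ass:curved}(ii).

The pilot estimator inverts the equation, as does the initialization in \cite{NW}:
\[
 \hat u\coloneqq\Pi_NY_n,\qquad a\coloneqq\Delta\hat u+g,\qquad m\coloneqq\log(a/\hat u).
\]
If $\hat u$ or $a$ is not strictly positive, take $m=0$ and $a=\hat u=F(0)$ instead. In both cases $F(m)=\hat u$ and $e^m\hat u=a$. The three facts give
\[
 \|\Pi_NY_n-u\|_\infty\prec N^{-\beta-2},\qquad\|\Delta(\Pi_NY_n-u)\|_\infty\prec N^{-\beta}.
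\]
Since $\Delta u+g=e^Xu$, the first case occurs w.o.p., and
\[
 m-X=\log\frac a{e^Xu}-\log\frac{\hat u}u
\]
has supremum norm $\prec N^{-\beta}$. This is Assumption~\ref{ass:pilot}(i). Part (ii) follows from $Bv=-L_m^{-1}(av)$ and $\Pi_N^\perp a=\Pi_N^\perp g$.

For (iii), let $h=x-m$. We have $L_m(F(x)-\hat u)=-(e^x-e^m)F(x)=-a(e^h-1)F(x)/\hat u$. So we may take
\[
 r(x)=(e^h-1)\frac{F(x)}{\hat u}-h .
\]
Then $r(m)=0$, $\D r(m)=0$ and
\[
 \hat u\,\D^2r(x)[v,v']=e^h\big(F(x)vv'+v\,\D F(x)v'+v'\,\D F(x)v\big)+(e^h-1)\D^2F(x)[v,v'] .
\]
For $\|h\|_\infty\le1$, the required bound follows from \eqref{eq:DF} and the embedding $H^2\subset E$.

Finally, for Assumption~\ref{ass:curved}(i) take $N'\coloneqq n^{1/4}$, $\psi\coloneqq\Pi_{N'}Y_n$ and $V_0\coloneqq\int_\bbT g$. Since $\|u\|_2\prec1$ and $d\le3$,
\[
 \|\psi-u\|_\infty\prec(N')^{d/2-2}+n^{-1/2}(N')^{d/2}\le2n^{-1/8},
\]
and therefore $1\prec\min\psi$. Integrating the equation over $\bbT$ gives $\int_\bbT e^Xu=V_0$. Hence
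\[
 V(X)-V_0=-\ip{e^X}{\Pi_{N'}^\perp u}+n^{-1/2}\ip{\Pi_{N'}e^X}\xi .
\]
The first term is $\prec(N')^{-2}=n^{-1/2}$ in modulus. Given $X$, the second term is centred Gaussian with standard deviation at most $n^{-1/2}\|e^X\|$. \qed

\section{Facts on Gaussian measures}

The first part of the next theorem combines the Gaussian concentration and Poincar\'e inequalities; see \cite[Chapters~4 and~5]{Bogachev}. The second part consists of Gaussian integration by parts and the change of variables formula of Ramer \cite{Ramer} and Kusuoka \cite{Kusuoka}; see \cite[Chapter~3]{UZ}.

\begin{theo}\label{thm:tools}
Let $\nu=\Nv(z,C)$ be a nondegenerate Gaussian measure on $E$ with Cameron--Martin space $(H,\|\cdot\|_C)$.
\begin{enumerate}
\item Let $f\colon E\to\bbR$ be Borel with $|f(x+v)-f(x)|\le L\|v\|_C$ for all $x\in E$ and $v\in H$. Let $f_0$ be a median of $f$, and let $|\nabla f|_C$ be its local Lipschitz constant along $H$. Then, for $u>0$,
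\[
 \nu(|f-f_0|>u)\le2e^{-u^2/(2L^2)},\qquad\Var_\nu(f)\le\nu(|\nabla f|_C^2).
\]
\item Let $G\colon E\to H$ be Borel and such that $C^{-1}G\colon E\to L^2$ is bounded. Suppose that $G$ is differentiable along $H$, with a derivative $\D G$ that is bounded in trace norm and continuous along $H$ in that norm. Then
\[
 \int_E\ip{C^{-1}G(x)}{x-z}\,\nu(\dd x)=\int_E\tr\D G(x)\,\nu(\dd x).
\]
If in addition $S=\mathrm{id}+G$ is bijective and $I+\D G(x)$ is invertible for all $x$, then $(S^{-1})_*\nu$ has the $\nu$-density
\[
 |\det(I+\D G(x))|\,\exp\Big(-\ip{C^{-1}G(x)}{x-z}-\tfrac12\|G(x)\|_C^2\Big).
\]
\end{enumerate}
\end{theo}

The density is usually written with the Carleman--Fredholm determinant $\det(I+\D G)\,e^{-\tr\D G}$ and the divergence of $G$. Under the stated conditions, expansion in the eigenbasis of $C$ shows that the divergence equals $\ip{C^{-1}G(x)}{x-z}-\tr\D G(x)$. The two traces cancel, which gives the form above.

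\end{document}
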